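# Compressing a Sequence with the Single Pattern *abab* in a Time Window Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compression based sequence mining scores a pattern by the largest number of event-disjoint instances that each fit in a time window. Lam, Mörchen, Fradkin and Calders compute this number greedily and state that the result is exact. We show that the problem is NP-hard for the fixed pattern $abab$, on one timestamped binary sequence with the window size part of the input. Under the Exponential Time Hypothesis it has no $2^{o(\sqrt n)}$ algorithm on $n$ events. The example is minimal: up to renaming letters, every other pattern of length at most four is solvable in polynomial time. The time bound is nearly tight: every fixed pattern is solvable in time $2^{O(\sqrt{n\log n})}$ and admits an approximation scheme. We also determine exactly the patterns for which the greedy method is always correct.

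## 1 Introduction

The minimum description length approach to sequence mining prefers the patterns that compress the data most. In the encoding of Lam et al. [1], an instance of a pattern may have gaps, must fit in a window of size $W$, and is replaced by one pointer. No event may be replaced twice.

Lam et al. prove that choosing good patterns is hard, but treat the evaluation of one given pattern as easy. Their algorithms SeqKrimp and GoKrimp both call a routine, CompressSize, that keeps removing the left-most instance. Lemma 2 of [1] states that this routine is optimal.

The lemma is false. In the sequence $ababaa$, the left-most instance of $aba$ occupies positions $1,2,3$ and leaves no second instance. Yet positions $1,2,5$ and $3,4,6$ give two. This raises the question of how far the routine can be repaired.

For arbitrarily long patterns, NP-hardness follows from the work of Warmuth and Haussler [2]. Mined patterns are usually short, however, and without a window every fixed pattern is easy by dynamic programming. With a window, Achar et al. [3] reported that no counting algorithm was available. We show that the window makes a four-letter pattern intractable, and that nothing shorter is.

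**Table 1: Optimal compression with one fixed pattern and a window**

| Pattern, up to renaming | Greedy always exact? | Complexity |
|---|---|---|
| Each letter forms a single run | yes | polynomial |
| $aba,\ aaba,\ abaa,\ abba,\ abac,\ caba,\ abca$ | no | polynomial |
| $abab$ | no | NP-hard |

Table 1 covers all patterns of length at most four. The contributions are as follows:

1. We prove NP-hardness for $abab$ and, under the Exponential Time Hypothesis (ETH), exclude running time $2^{o(\sqrt n)}$.
2. We prove that the greedy routine is exact on all inputs if and only if each letter of the pattern forms a single run.
3. We give a polynomial algorithm for each pattern in an infinite class. The class contains every pattern with at most three runs, and every pattern of length at most four except $abab$.
4. For every fixed pattern, we give an exact $2^{O(\sqrt{n\log n})}$ algorithm and a polynomial-time approximation scheme.

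## 2 Preliminaries

**2.1 Instances and Packings** A sequence $S$ consists of $n$ events, each a letter with an integer timestamp. Timestamps are strictly increasing, and we identify an event with its timestamp.

Given a positive integer $W$, an *instance* of a pattern $P$ is a subsequence that spells $P$ and whose last and first events differ by at most $W$. A *packing* is a set of instances, no two sharing an event. As in [1], $f^*(P)$ is the largest size of a packing.

**2.2 Labellings** Write $P=\sigma_1^{\ell_1}\cdots\sigma_m^{\ell_m}$ with $\sigma_j\ne\sigma_{j+1}$. These $m$ factors are the *runs* of $P$. A *labelling* gives each event at most one label $j$, allowed only if its letter is $\sigma_j$. The *counter* $F_j(t)$ is the number of events with label $j$ up to and including time $t$.

**Definition 1. (Valid Labelling)** *A labelling is valid of size $k$ if each label $j$ occurs $k\ell_j$ times and, for all $t$ and all $j<m$,*

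$$\lceil F_{j+1}(t)/\ell_{j+1}\rceil\le\lfloor F_j(t)/\ell_j\rfloor, \tag{1}$$

$$\lceil F_1(t)/\ell_1\rceil\le\lfloor F_m(t+W)/\ell_m\rfloor. \tag{2}$$

Divide the events with label $j$, in time order, into groups of $\ell_j$. The $i$-th groups of all labels together are called *instance $i$* of the labelling.

**Lemma 1.** *Every packing of size $k$ gives a valid labelling of size $k$. Conversely, instances $1,\dots,k$ of a valid labelling form a packing.*

*Proof.* Given a packing, label each used event by the run it serves. By time $t$, at least $\lceil F_j(t)/\ell_j\rceil$ instances have begun run $j$, and at most $\lfloor F_j(t)/\ell_j\rfloor$ have completed it. This gives (1) and (2).

Conversely, (1) at the first event of the $i$-th group of label $j+1$ shows that the $i$-th group of label $j$ is already complete. Condition (2) at the first event of instance $i$ shows that it fits in the window. ∎

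## 3 Problem Definitions

Under the encoding of [1], each replaced instance saves $|P|-1$ memory cells. For $|P|\ge2$, computing the optimal description length with dictionary $\{P\}$ is therefore equivalent to the following problem. A database is handled one sequence at a time.

**Definition 2. (Single Pattern Problem)** *The pattern $P$ is fixed. Given $S$ and $W$, compute $f^*(P)$.*

Our reduction passes through an auxiliary problem.

**Definition 3. (Forbidden Pairs Problem)** *The input consists of bits $u_0,\dots,u_R$ with $u_0=u_R=0$, and $\kappa\ge2$ pairs $(r,r')$ with $1\le r<r'\le R$. A setting is an integer vector $z$ with $0\le z_r\le u_r$ for all $r$. Stage $r$ is low if $z_{r-1}=z_r=0$, and high if $z_{r-1}=u_{r-1}$ and $z_r=u_r$. A setting is good if no listed pair has $r$ low and $r'$ high. Decide whether a good setting exists.*

Put $h_r=u_{r-1}+4u_r\le5$. In any setting, stage $r$ is low exactly when $4z_{r-1}+z_r=0$, and high exactly when $z_{r-1}+4z_r=h_r$.

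## 4 Complexity Analysis

This section proves the main result. We use ETH in the following form, which the sparsification lemma [4] provides: 3-SAT with $v$ variables and $w$ clauses cannot be solved in time $2^{o(v+w)}$.

**Theorem 1.** *The single pattern problem for $abab$ is NP-hard, even on binary sequences with polynomially bounded timestamps. Under ETH it cannot be solved in time $2^{o(\sqrt n)}$.*

**4.1 From Formulas to Forbidden Pairs** We may assume that every clause has three distinct variables.

**Lemma 2.** *3-SAT reduces in polynomial time to the forbidden pairs problem with $R+\kappa=O(v+w)$.*

*Proof.* Let $u$ consist of $0,0$, then one triple $1,1,0$ for each variable and each clause, then a final $0$. The variable triples appear in order. The triple of a clause is inserted between the triple of its last variable and that of the preceding variable. Stage $1$ is always low, and stage $R$ is always high.

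A triple has two free bits $x,y$ and three stages, with values $(0,x)$, $(x,y)$ and $(y,0)$. The first is low when $x=0$ and high when $x=1$; call it the stage of $x$. The third is likewise the stage of $y$. The middle stage is low when $x=y=0$ and high when $x=y=1$.

For a variable triple, list the pairs $(1,\text{middle})$ and $(\text{middle},R)$. They force $x\ne y$, so the two bits represent the two literals of the variable.

For a clause $\lambda_1\vee\lambda_2\vee\lambda_3$, written in variable order and with free bits $x,y$, list

- (stage of $\lambda_1$, stage of $x$), which forces $x\le\lambda_1$;
- (stage of $\lambda_2$, stage of $y$), which forces $y\le\lambda_2$;
- (middle stage, stage of $\neg\lambda_3$), which forbids $x=y=\lambda_3=0$.

Each pair is in increasing order. The three conditions can be met exactly when the clause is true. ∎

**4.2 The Sequence** Fix an input of the forbidden pairs problem and put

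$$\nu=3\kappa\ge6,\qquad \Delta=22\nu,\qquad W=(3R+2)\Delta,\qquad k=(12R+1)\nu .$$

A *tick* is a $b$ followed by an $a$ one time unit later. The sequence alternates between *rounds* $0,\dots,3R+1$ and *hubs* $0,\dots,3R$, with hub $j$ following round $j$. Rounds $3r-2$, $3r-1$ and $3r$ belong to stage $r$.

*Rounds.* Each round has one *column* of ten slots for each listed pair. Slot $s$ of column $c$ in round $j$ consists of the time $jW+20(c-1)+2s$ and the next one. The first time is reserved for a $b$ and the second for an $a$.

In round $0$, every column has a lone $a$ in slots $3,6,8$. In round $3R+1$, it has a lone $b$ in slots $3,5,8$. In every other round it has six ticks: two *guards* in slots $3,8$, a *switch* made of the ticks in slots $5,6$, and two *fillers* placed as in Table 2. The last two columns of the table are explained in Section 4.3.

**Table 2: The column of the pair $(r,r')$**

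| Round | Filler slots | Labels | Range of $d$ |
|---|---|---|---|
| $3r-2$ | $4,9$ | $JM\,[\text{switch}]\,JM$ | $[0,1]$ if early, $[-1,1]$ if late |
| $3r'$ | $2,7$ | $MJ\,[\text{switch}]\,MJ$ | $[-1,1]$ if early, $[-1,0]$ if late |
| other multiples of 3 | $1,2$ | $MMJ\,[\text{switch}]\,J$ | $[-2,0]$ |
| all remaining | $9,10$ | $J\,[\text{switch}]\,JMM$ | $[0,2]$ |

*Hubs.* Hub $j$ occupies consecutive times starting at $jW+(3R+1-j)\Delta$. Its letters are

$$
\begin{aligned}
\text{hub }3r-2:&\quad (ba)^{4\nu},\\
\text{hub }3r-1:&\quad (ba)^{4\nu+h_r},\\
\text{hub }3r:&\quad (ba)^{3\nu-h_r}\;b^{5\nu}a^{5\nu}\;(ba)^{3\nu}.
\end{aligned}
$$

The first factor of hub $3r$ is omitted for $r=0$, and its last factor is omitted for $r=R$. The factor $b^{5\nu}a^{5\nu}$ is *flood $r$*, and $\tau_r$ is the time of its last $b$.

Every hub has at most $\Delta$ events. So each hub lies between its two rounds, and hub $j+1$ ends less than $W$ after hub $j$ begins. There are $O(R\kappa)$ events in total.

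In the intended packings, $z_r$ is encoded by the number of events used in flood $r$. A low stage $r$ forces the switch of $(r,r')$ to start an instance early. The window carries this deadline from round to round, and a high stage $r'$ cannot meet it.

**4.3 From Settings to Packings** For $abab$ the labels are $1,2,3,4$. Call an event with label $1$ a *start* and one with label $4$ an *end*. Define the *queues* $q_i=F_i-F_{i+1}$ for $i=1,2,3$. Condition (1) says that the queues are nonnegative. Condition (2) says that the $i$-th end is at most $W$ after the $i$-th start.

We label a tick in one of two ways:

- As $J$: its $b$ is an end and its $a$ is a start. This adds $(1,-1)$ to $(q_1,q_3)$.
- As $M$: its events get labels $2$ and $3$. This adds $(-1,1)$ to $(q_1,q_3)$.

Both leave $q_2$ unchanged. If the queues are nonnegative before and after a tick, they are also nonnegative between its two events.

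Take any setting $z$, and declare each column *early* or *late*. Put $g_r=3\nu+z_r-z_{r-1}$ for $1\le r\le R$, and $g_0=g_{R+1}=0$. We define the *standard labelling* for these choices.

- The events of round $0$ are starts, and those of round $3R+1$ are ends.
- Guards are $J$ and fillers are $M$. A switch is $JM$ in an early column and $MJ$ in a late column.
- In flood $r$, first $g_r-5z_r$ of the $b$'s get label $4$, and then $\nu+5z_r$ get label $2$. Next $\nu+5z_r$ of the $a$'s get label $3$, and then $g_{r+1}-5z_r$ get label $1$. The other flood events are unlabelled.
- The ticks in hubs are labelled as in Table 3.

**Table 3: Stage $r$, with $x=z_{r-1}$, $y=z_r$, $g=g_r$, $h=h_r$**

| Part | Labels | $q_1$ afterwards | $q_3$ afterwards |
|---|---|---|---|
| flood $r-1$ | as above | $g-5x$ | $\nu+5x$ |
| rest of hub $3r-3$ | $J^{5x}M^{3\nu-5x}$ | $4x+y$ | $4\nu-5x$ |
| hub $3r-2$ | $J^{g}M^{4\nu-g}$ | $2\nu+2x+3y$ | $2\nu-3x-2y$ |
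| hub $3r-1$ | $M^{4\nu+h-g}J^{g}$ | $4\nu-h+5y$ | $h-x-4y$ |
| hub $3r$ before the flood | $M^{3\nu-h}$ | $\nu+5y$ | $g-5y$ |

In rounds $1,\dots,3R$, every column has three ticks of each kind and so has no net effect on the queues. The entries of Table 3 now follow by induction, starting from $(q_1,q_3)=(\nu,0)$ after round $0$.

Every standard labelling, valid or not, has the following properties.

**(S1)** All events outside the floods are labelled. We have $q_1(\tau_r)=q_3(\tau_r)=0$, and $q_2=0$ except inside a tick or a flood.

**(S2)** For $0\le j\le 3R$, round $j$ has $\nu$ starts and round $j+1$ has $\nu$ ends. For $3r-3\le j\le3r-1$, hub $j$ has $g_r$ starts and hub $j+1$ has $g_r$ ends. Hub $0$ has no ends, and hub $3R$ has no starts.

**(S3)** Each label occurs $k$ times. Indeed, there are $(3R+1)\nu+3\sum_r g_r=k$ starts, and all queues finish at zero.

**Lemma 3.** *If a good setting exists, then $f^*(abab)\ge k$.*

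*Proof.* Take a good setting. Declare the column of $(r,r')$ early if stage $r$ is low, and late otherwise. We check that the standard labelling is valid.

By (S2), the $i$-th start and the $i$-th end lie either in consecutive hubs or in the same column of consecutive rounds. In the first case they are less than $W$ apart. In the second case, the slot of the end is no later than the slot of the start, so the same holds. This proves (2).

For (1), note that all entries of Table 3 are nonnegative. Within the three rows that use both kinds of tick, the values of $(q_1,q_3)$ at the change of kind need checking as well. In the second row they are $(g,\nu)$. In the third, the decreasing queue reaches $q_3=\nu-4x-y$. In the fourth, it reaches $q_1=\nu-h+x+4y$. These are nonnegative because $\nu\ge6$. Each flood first drains $q_3$ and $q_1$ exactly to zero and then drains $q_2$ exactly to zero.

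Inside a column, let $d$ be the running number of $J$'s minus $M$'s. Its range is given in Table 2. We need $-q_1\le d\le q_3$, with the queues taken at the beginning of the round.

By Table 3, we have $q_3\ge2$ in the first round of a stage, $q_1\ge2$ in the third, and both in the second. For the column of $(r,r')$ this leaves two requirements. If it is late, we need $4z_{r-1}+z_r\ge1$, which holds because $r$ is not low. If it is early, we need $h_{r'}-z_{r'-1}-4z_{r'}\ge1$. This holds because $r$ is low and so $r'$ is not high. ∎

**4.4 From Packings to Settings** An arbitrary packing need not resemble a standard one. We compare it with a standard labelling by counting alone.

**Lemma 4.** *If $f^*(abab)\ge k$, then a good setting exists.*

*Proof.* Take a valid labelling of size exactly $k$, with counters $F_i$ and queues $q_i$. As a *reference*, take the standard labelling with the all-zero setting and all columns late. It need not be valid. Mark its quantities with $^\circ$, and put

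$$f_i=F_i-F_i^\circ,\qquad \alpha=f_1+f_3,\qquad \beta=f_2+f_4 .$$

Thus $\alpha(t)$ and $\beta(t)$ count the $a$'s and $b$'s used up to time $t$, relative to the reference. Define

$$z_r=\alpha(\tau_r).$$

We show that $z$ is a good setting.

*Step 1: local inequalities.* At time $\tau_r$, (S1) gives $\alpha-\beta=q_1+q_3\ge0$. Hence $\beta(\tau_r)\le z_r$.

Let $t$ be a time between floods $r-1$ and $r$, not inside a tick. The reference uses every $a$ in $(t,\tau_r]$ and every $b$ in $(\tau_{r-1},t]$. Therefore

$$\alpha(t)\ge z_r,\qquad \beta(t)\le z_{r-1}.$$

Since $q_2^\circ(t)=0$, at time $t$ we have the identities

$$f_1-f_4=\alpha-\beta+q_2,\qquad 2f_1=\alpha+q_1+q_2-q_1^\circ,\qquad 2f_4=\beta-q_2-q_3+q_3^\circ .$$

The queues $q_i$ are nonnegative, so

$$f_1(t)-f_4(t)\ge z_r-z_{r-1},\qquad 2f_1(t)\ge z_r-q_1^\circ(t),\qquad 2f_4(t)\le z_{r-1}+q_3^\circ(t). \tag{3}$$

*Step 2: following the window.* Let $t_j=jW+\varphi$. Here $\varphi$ is either $0$, or the offset within a round of the second time of slot $5$ of some column. By (S2), and because all reference switches are late,

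$$F_1^\circ(t_{j-1})=F_4^\circ(t_j)\qquad(1\le j\le3R).$$

For $\varphi=0$ this also holds for $j=3R+1$. For all these $j$, condition (2) gives

$$f_4(t_j)\ge f_1(t_{j-1}). \tag{4}$$

For $1\le r\le R$ and $0\le i\le3$, define the integer

$$\delta_{3r-3+i}=f_1(t_{3r-3+i})-(3-i)z_{r-1}-iz_r .$$

The two definitions of $\delta_{3r}$ agree. By (4) and the first inequality of (3),

$$\delta_0\le\delta_1\le\dots\le\delta_{3R}. \tag{5}$$

Now apply the second inequality of (3) at $t_{3r-2}$. Apply the third at $t_{3r}$, together with (4). This gives

$$4z_{r-1}+z_r+2\delta_{3r-2}+q_1^\circ(t_{3r-2})\ge0, \tag{6}$$

$$z_{r-1}+4z_r+2\delta_{3r-1}\le q_3^\circ(t_{3r}). \tag{7}$$

*Step 3: $z$ is a setting.* Take $\varphi=0$. The reference uses every $a$ before $\tau_0$, so $z_0\le0$. No event occurs by time $0$, so $\delta_0=-3z_0\ge0$.

The reference uses every $b$ after $\tau_R$, and $\beta$ finishes at $0$. Hence

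$$0\le\beta(t_{3R+1})\le\beta(\tau_R)\le z_R .$$

No $a$ follows $t_{3R+1}$, so at that time $F_3=F_2=k$, and likewise in the reference. Thus $f_4(t_{3R+1})=\beta(t_{3R+1})\le z_R$. By (4), $\delta_{3R}\le-2z_R\le0$.

Together with (5), this shows that all $\delta_j$ vanish and that $z_0=z_R=0$. Table 3 gives $q_1^\circ(t_{3r-2})=0$ and $q_3^\circ(t_{3r})=h_r$. So (6) and (7) become

$$4z_{r-1}+z_r\ge0,\qquad z_{r-1}+4z_r\le h_r\le5 .$$

Four times the first inequality minus the second gives $15z_{r-1}\ge-5$. By integrality, $z_{r-1}\ge0$. Then $4z_r\le u_{r-1}+4u_r$, so $z_r\le u_r$.

*Step 4: $z$ is good.* Take the offset $\varphi$ of the column of $(r,r')$. Up to slot $5$, the reference labels this column $JMM$ in round $3r-2$ and $MJM$ in round $3r'$. Hence

$$q_1^\circ(t_{3r-2})=-1,\qquad q_3^\circ(t_{3r'})=h_{r'}+1 .$$

If $r$ is low, (6) gives $2\delta_{3r-2}\ge1$, so $\delta_{3r-2}\ge1$. If $r'$ is high, (7) gives $2\delta_{3r'-1}\le1$, so $\delta_{3r'-1}\le0$. By (5), these cannot both hold. ∎

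*Proof of Theorem 1.* By Lemmas 2–4, a formula is satisfiable exactly when $f^*(abab)\ge k$ in the constructed sequence. That sequence is binary, has polynomially bounded timestamps, and has $O((v+w)^2)$ events. ∎

**4.5 Consequences** The optimal encoding problem of [1] is thus NP-hard for the fixed dictionary $\{abab\}$. Filling all unused times with a third letter shows that NP-hardness also holds for ordinary ternary strings, with the window measured in positions. The bounds extend to longer patterns as follows.

**Corollary 1.** *Let $P$ be a fixed pattern that becomes $abab$ when all letters other than $a,b$ are deleted. Its single pattern problem is NP-hard and, under ETH, has no $2^{o(\sqrt n)}$ algorithm.*

*Proof.* Let $Q$ be the deleted subsequence and put $e=|Q|$. Multiply all timestamps by $2e+1$. Put one copy of $Q$ in the $e$ times just before each event and another in the $e$ times just after it. Use the window $(2e+1)W+2e$.

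Each instance of $abab$ extends to an instance of $P$ using only the copies attached to its own events. Conversely, each instance of $P$ restricts to an instance of $abab$ within the original window. The optimum is unchanged, and the size grows by a constant factor. ∎

## 5 Algorithms

We now show how little room Theorem 1 leaves, both in the choice of pattern and in the running time.

**5.1 When the Greedy Routine Is Exact** The left-most instance is the one whose vector of timestamps is lexicographically smallest.

**Theorem 2.** *Repeated removal of the left-most instance finds $f^*(P)$ on every input if and only if no letter occupies two runs of $P$.*

*Proof.* Suppose that no letter occupies two runs. The coordinatewise minimum of two instances is an instance. So the left-most instance is coordinatewise no later than instance $1$ of a largest valid labelling. For each letter, the events of instances $2,3,\dots$ come after those of instance $1$. They therefore survive the first removal, and the claim follows by induction.

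Otherwise write $P=Xa^rYa^sZ$, where $a^r$ and $a^s$ are runs and $Y$ is nonempty and free of $a$. Let $V^{(2)}$ denote a word $V$ with every letter doubled. Take

$$S=X^{(2)}\,a^rY\,a^rY\,(a^sZ)^{(2)}$$

with a window covering all of $S$. This sequence splits into two instances.

The left-most instance takes half of each run of $X^{(2)}$, then the first $a^rY$, and then at least one $a$ of the second $a^r$. The remaining $|P|$ events spell $Xa^{r'}V$, where $r'<r$ and $V$ is a subsequence of $Y(a^sZ)^{(2)}$.

If $V$ contains an event of this $Y$, it begins with a letter other than $a$. If it does not, then $a^{r'}V$ has fewer runs than $a^rYa^sZ$. In both cases the remainder is not $P$, so the routine finds only one instance. ∎

**5.2 Patterns with a Polynomial Algorithm** The next class contains all rows of Table 1 but the last.

**Theorem 3.** *The single pattern problem is solvable in polynomial time if $P=abca$, or if $P$ is a fixed concatenation of blocks over disjoint alphabets, each of the form $a^r$ or $a^rb^ta^s$.*

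Call $abca$, or a block with three runs, a *core*. Suppose that it consists of runs $p,\dots,q$ and has outer letter $a$. The difficulty is to divide the $a$'s between labels $p$ and $q$. We show that over the span of a suitable instance, this division has a description by constantly many numbers.

Fix a valid labelling. For $j\in\{p,q-1\}$, call an interval $(u,v]$ *$j$-split* if

$$\lceil F_{j+1}(v)/\ell_{j+1}\rceil\le\lfloor F_j(u)/\ell_j\rfloor .$$

In such an interval, condition (1) for $j$ holds however the labels are moved within it. A subinterval of a $j$-split interval is $j$-split. The *type* of a split interval consists of $u,v,j$ and the values of $F_p,\dots,F_q$ at $u$ and $v$. The endpoints will be events, so there are polynomially many types.

**Lemma 5.** *From the type of a split interval one can compute, in polynomial time, a placement of the labels $p,\dots,q$ in it with the following property. Substituting it into any valid labelling of that type preserves validity and the counters at both endpoints. It never increases $F_p$ and never decreases $F_q$.*

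*Proof.* Let $j=q-1$; the case $j=p$ is its time reversal. Runs $p,\dots,q-1$ have distinct letters. Consider all placements of their labels in $(u,v]$ that have the prescribed totals and satisfy (1) among these runs.

Their counters are closed under pointwise minimum, so there is a least placement. It is found by treating runs $q-1,\dots,p$ in turn, placing each run's labels as late as (1) permits. Use this placement, and give label $q$ to the required number of earliest remaining $a$'s.

The counter $F_p$ has not increased. So every prefix of the interval has at least as many $a$'s without label $p$ as before. Hence enough $a$'s remain, and $F_q$ has not decreased.

Condition (1) between runs $q-1$ and $q$ holds because the interval is split. Every other affected condition has $F_p$ only on its left side and $F_q$ only on its right side. ∎

The second ingredient is needed only for $abca$.

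**Lemma 6.** *Let $A$, $B$, $C$ be sets of $a$-, $b$- and $c$-events with $|B|=|C|=h$. One can find in polynomial time a packing of $h$ instances of $abca$ in $A\cup B\cup C$, or report that none exists.*

*Proof.* Let $b_1<\dots<b_h$ and $c_1<\dots<c_h$ list $B$ and $C$. By Lemma 1 we may put $b_j$ and $c_j$ in the same instance, so we require $b_j<c_j$.

A packing then exists exactly when there are event times $y_1\le\dots\le y_h$ with two properties. First, $y_j\le b_j$ and $c_j\le y_j+W$ for all $j$. Second, the $2h$ intervals $[y_j,b_j]$ and $[c_j,y_j+W]$ have distinct representatives in $A$.

Let $B(t),C(t),Y(t)$ count the $b_j,c_j,y_j$ up to time $t$. The first property says $B(t)\le Y(t)\le C(t+W)$. By Hall's theorem for intervals, the second says that for all integers $u\le v$,

$$\bigl(B(v)-Y(u-1)\bigr)^+ +\bigl(Y(v-W)-C(u-1)\bigr)^+\le|A\cap[u,v]| .$$

It suffices to take $u,v$ among the event times and their translates by $W$.

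An inequality $x^++y^+\le N$ with $N\ge0$ is equivalent to the three inequalities $x\le N$, $y\le N$ and $x+y\le N$. So every constraint bounds either one value of $Y$ or a difference of two values. The same is true of the requirement that $Y$ increase from $0$ to $h$. The Bellman–Ford algorithm finds an integer solution if there is one, and bipartite matching then finds the representatives. ∎

Algorithm 1 uses a family $\mathcal L$ of event sets, which is defined in the proof below.

```
Algorithm 1 ExactPacking(S, W)
1: Input: sequence S and window size W
2: Output: a largest packing of P
3: Build the family 𝓛 of event sets, including the empty set
4: for all L ⊊ L' in 𝓛 do
5:     Find a packing inside L' \ L as in the proof of Theorem 3
6:     Add the arc L → L', weighted by the size of that packing
7: end for
8: Return the union of the packings on a heaviest path
```

*Proof of Theorem 3.* The differences along a path are disjoint, so the output is a packing. We construct a family $\mathcal L$ of polynomial size that contains a path of weight $k=f^*(P)$.

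Take a valid labelling of size $k$. Let $t_{i,j}$ be the last event with label $j$ in instance $i$. If $P=abca$, choose the labelling to minimize $\sum_i(t_{i,3}-t_{i,2})$.

*Cells.* Fix a core. Call $i$ *clear* if $F_{p+1}(t_{i,q-1})=i\ell_{p+1}$. For a core with three runs, every $i$ is clear. For $abca$, at least $k$ is clear.

For clear $i$, the interval $I_i=(t_{i,p},t_{i,q}]$ is the union of the $p$-split interval $(t_{i,p},t_{i,q-1}]$ and the $(q-1)$-split interval $(t_{i,q-1},t_{i,q}]$. Choose an inclusion-minimal subfamily of these $I_i$ with the same union. Cut the union at the three points $t_{i,p},t_{i,q-1},t_{i,q}$ of each chosen member. The resulting *cells* are disjoint split intervals.

By minimality, no point lies in three chosen members. Both endpoints of $I_i$ increase with $i$. So a member that meets $I_i$ contains either the right endpoint of $I_i$ or the points just after its left endpoint. Thus $I_i$ meets at most four members, and hence at most $13$ cells.

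Apply Lemma 5 to every cell of every core. These substitutions do not change one another's types. We keep the clear indices and the cells of the original labelling. Each $I_i$ can only shrink under the substitutions.

*The family $\mathcal L$.* For clear $i$, define a set $L_i$ from the new labelling.

- For a letter occupying one run $j$, include its events up to $t_{i,j}$.
- For the outer letter of a core, include its events up to $t_{i,p}$, and the events with label $q$ in $I_i$.

Put $L_0=\emptyset$. For $i<i'$, each zero or clear, we have $L_i\subseteq L_{i'}$, and instances $i+1,\dots,i'$ lie in $L_{i'}\setminus L_i$.

Each $L_i$ is determined by $O(m)$ timestamps and at most $13$ types per core. Let $\mathcal L$ consist of all sets with such a description. It can be listed in polynomial time.

*The arcs.* If $P\ne abca$, every index is clear. In line 5 we search exhaustively for a single instance. The path $L_0,\dots,L_k$ then has weight $k$.

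Now let $P=abca$, and let $i<i'$ be consecutive among zero and the clear indices. Consider the labelling before the substitutions. No unlabelled $b$ or $c$ lies in any interval $[t_{j,2},t_{j,3}]$, since using it would decrease the minimized sum.

For $i<j<i'$ we have $t_{j+1,2}<t_{j,3}$, because $j$ is not clear. Hence every $b$ and $c$ in $K=[t_{i+1,2},t_{i',3}]$ is labelled. Also $K$ lies after $t_{i,3}$ when $i>0$. Any point of $K$ that lies in a cell therefore lies in $I_i$ or $I_{i'}$, where $I_0=\emptyset$. So at most $26$ cells meet $K$.

The substitutions move a label only within its cell. Afterwards, the $b$'s of instances $i+1,\dots,i'$ are exactly the $b$'s between two timestamps, except those left unlabelled in these $26$ cells. The same holds for the $c$'s.

These two sets $B,C$ thus belong to a list of polynomial size, indexed by four timestamps and at most $26$ types. In line 5 we apply Lemma 6 to every listed pair of equal size inside $L'\setminus L$, with $A$ the set of $a$'s in $L'\setminus L$. We keep the largest packing found. The arc from $L_i$ to $L_{i'}$ has weight at least $i'-i$, so again there is a path of weight $k$. ∎

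**5.3 Arbitrary Fixed Patterns** The lower bound of Theorem 1 is tight up to a factor $\sqrt{\log n}$ in the exponent.

**Theorem 4.** *For every fixed $P$, the single pattern problem is solvable in time $2^{O(\sqrt{n\log n})}$. For $0<\varepsilon<1$, a packing of size at least $(1-\varepsilon)f^*(P)$ can be found in time $n^{O(1/\varepsilon)}$. Both bounds omit a factor polynomial in the bit length of the input.*

*Proof.* Divide time into *periods* $(jW,(j+1)W]$. No instance crosses an entire empty period. So we may shorten each stretch of empty periods to one, and we add an empty period at each end.

Condition (1) concerns a single time, and (2) links equal offsets in consecutive periods. Hence $\rho$ consecutive periods can be processed by one sweep over the offset. The state stores the $m$ counters at the current offset in every period, along with their initial values.

At each event offset, the sweep tries all labels and checks (1) and (2). At the end, it checks that the final counters of each period equal the initial counters of the next. This takes time $n^{O(\rho)}$.

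For the exact algorithm, call a period *light* if it has at most $\lambda=\sqrt{n\log n}$ events. A light period has $2^{O(\lambda)}$ possible states, each consisting of its labelling and its initial counters. Successive light periods are separated by at most $n/\lambda$ other periods. The sweep decides whether two of their states are compatible in time $n^{O(1+n/\lambda)}=2^{O(\lambda)}$. For each $k$, dynamic programming over the light periods now decides whether a valid labelling of size $k$ exists.

For the approximation, put $\rho=\lceil1/\varepsilon\rceil$. Cut the sequence at every $\rho$-th period boundary and solve each piece by the sweep. An instance crosses at most one boundary. So one of the $\rho$ possible shifts destroys at most a $1/\rho$ fraction of an optimal packing. ∎

With a window covering the whole sequence, the sweep needs only constantly many periods and runs in polynomial time. The window is therefore essential to Theorem 1.

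## 6 Related work

The closest work is that of Lam et al. [1], whose hardness results concern the choice of patterns or the use of an unrestricted dictionary. Their journal article [5] uses a different encoding, which we do not analyze. The exchange argument sketched for their Lemma 2 is the idea behind the positive half of Theorem 2. Without windows, a related greedy argument appears in the study of role-disjoint copies [6, 7], which are event-disjoint when the pattern has distinct letters.

A second line of work concerns shuffles. Warmuth and Haussler [2] proved that it is NP-complete to decide whether one input word splits into copies of another. Bodlaender and Mallem [8] recently proved that deciding membership in a shuffle of several binary words is XNLP-complete, parameterized by the number of words. Their reduction also uses monotone counters subject to forbidden pairs of values. In these results the source words grow with the input, whereas our pattern is fixed.

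In episode mining, $f^*$ is the frequency based on distinct occurrences under an expiry-time constraint. Achar et al. [3] noted the difficulty of adding that constraint to their counting algorithm. Li et al. [9] later proposed a streaming counter for time-constrained distinct occurrences. Chen et al. [10] studied matching with gap and length constraints. By Theorem 1, no polynomial-time counter can return the maximum number of disjoint occurrences for all four-event episodes, unless P = NP. We know of no earlier hardness result for a fixed pattern in this setting.

The approximation scheme in Theorem 4 applies the shifting technique of Hochbaum and Maass [11].

## 7 Conclusions and future work

The evaluation step of SeqKrimp and GoKrimp is always exact precisely for the patterns in which each letter forms one run. It can be replaced by an exact polynomial algorithm for all other patterns of length at most four, with the single exception of $abab$. For that pattern no such replacement exists unless P = NP. Under ETH, its optimal running time is exponential in $n^{1/2+o(1)}$.

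We have not classified all longer patterns. Neither Corollary 1 nor Theorem 3 covers $ababa$ or $abcba$. The polynomial algorithms also have large exponents, and a practical exact method for $aba$ would be useful.

## References

[1] H. T. Lam, F. Mörchen, D. Fradkin, T. Calders. Mining compressing sequential patterns. SIAM SDM 2012.

[2] M. K. Warmuth, D. Haussler. On the complexity of iterated shuffle. Journal of Computer and System Sciences 28(3), 1984.

[3] A. Achar, S. Laxman, P. S. Sastry. A unified view of automata-based algorithms for frequent episode discovery. arXiv:1007.0690, 2010.

[4] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63(4), 2001.

[5] H. T. Lam, F. Mörchen, D. Fradkin, T. Calders. Mining compressing sequential patterns. Statistical Analysis and Data Mining 7(1): 34–52, 2014.

[6] D. Ron, A. Rosin. Optimal distribution-free sample-based testing of subsequence-freeness with one-sided error. ACM Transactions on Computation Theory, 2022.

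[7] O. Cohen Sidon, D. Ron. Sample-based distance-approximation for subsequence-freeness. arXiv:2305.01358, 2023.

[8] H. L. Bodlaender, M. Mallem. The parameterized complexity of scheduling with precedence delays: Shuffle Product and Directed Bandwidth. arXiv:2605.03727, 2026.

[9] H. Li, S. Peng, J. Li, J. Li, J. Cui, J. Ma. ONCE and ONCE+: Counting the frequency of time-constrained serial episodes in a streaming sequence. arXiv:1801.09639, 2018.

[10] G. Chen, X. Wu, X. Zhu, A. N. Arslan, Y. He. Efficient string matching with wildcards and length constraints. Knowledge and Information Systems 10(4): 399–419, 2006.

[11] D. S. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. Journal of the ACM 32(1), 1985.
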